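\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Lower Bounds for Lasso Screening Rules:\\ The Sequential EDPP Balls Cannot Be Compressed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening rules for Lasso enclose the dual optimal solution in a region and discard every feature whose constraint is slack on that region. On a grid of $K$ parameter values, the enhanced dual polytope projection (EDPP) rule of Wang, Wonka and Ye uses $K$ balls and tests all $p$ features against each of them. It is natural to hope that a few regions of a better shape could do the same job. In this paper, we show that in the worst case they cannot. For every $\varepsilon>0$, we construct Lasso problems on which EDPP keeps only polylogarithmically many features, while any collection of regions that discards a constant fraction of the features requires work $pK^{1-\varepsilon}$. For $p\ge K$, the regions must have total size $K^{1-\varepsilon}$. These bounds are unconditional. They cover balls, domes, ellipsoids, polytopes and projections of arbitrary convex programs with low-dimensional constraints, even if the regions are designed with all the solutions in hand. They also extend to group Lasso. Moreover, under the Strong Exponential Time Hypothesis, no safe algorithm of any kind matches EDPP in time $p+(pK)^{1-\varepsilon}$.
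\end{abstract}

\section{Introduction}

Sparse regression is often applied to data with far more features than samples. Given a response $\y\in\R^N$ and features $\mathbf X=[\x_1,\ldots,\x_p]$, the Lasso \cite{Tib} solves
\begin{equation}\label{lasso}
\min_{\beta\in\R^p}\ \tfrac12\|\y-\mathbf X\beta\|_2^2+\lambda\|\beta\|_1 ,
\end{equation}
usually for a whole grid of values $\lambda_1>\dots>\lambda_K$. \emph{Safe screening} \cite{EVR} removes features that are guaranteed to have zero coefficients before the solver is called. The EDPP rule of Wang, Wonka and Ye \cite{WWY} uses the solution at $\lambda_{j-1}$ to build a ball that contains the dual solution at $\lambda_j$. It works so well that the tests themselves can become the bottleneck. In the LARS experiment of \cite{WWY} on the SVHN data, they take $32.00$ of the $35.73$ seconds.

Proposals for improving such rules fall into two groups. The first refines the \emph{shape} of the region, using domes, ellipsoids, several cutting half-spaces or the duality gap \cite{XWR,DP,LZWY,FGS,TEDH}. The second \emph{shares} a test among several parameter values \cite{Lar}. Together they suggest replacing the $K$ balls by a few sophisticated regions, each covering a long stretch of the dual path. Counting the kinks of the path does not rule this out. Although the path can have exponentially many segments \cite{MY}, a regular polygon with $2^n$ sides is a projection of a polyhedron with only $O(n)$ facets \cite{BN}. For the same reason, lower bounds on the number of points in an approximate path \cite{GMLS} do not apply. We are not aware of an earlier lower bound on the size of safe regions.

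In this paper, we prove that shape and sharing together cannot save a factor $K^{\varepsilon}$, for any fixed $\varepsilon>0$. We use the grid from the experiments of \cite{WWY}. Our Lasso problems have $N=(\log K)^{O(1/\varepsilon)}$ samples, and EDPP discards all but $2N$ features at every grid point. For $p\geq K$, we show that any safe regions of total size $S$ achieve an average rejection ratio of at most
\[
O\!\left(\frac1{\log K}\right)+\frac{S}{K^{1-\varepsilon-o(1)}} .
\]
Here the size of a region is the number of convex constraints, each on boundedly many variables, in any lifted description of it. The EDPP balls have total size $KN$. A finer form of the bound counts the tests actually performed, and so it also covers schemes that test different features against different regions.

The proof draws on two lines of work. The first makes a one-parameter optimization problem enumerate a cube. This has been done for parametric flows \cite{DS} and for bilevel linear programs \cite{SC}, and Sharma \cite{Sha} used the construction of \cite{MY} to prove that tuning the Lasso on a validation set is hard. Those results concern NP-hardness, for which the scale of the construction does not matter. We need the dual path to display $2^n$ patterns at amplitude $2^{-n}/\mathrm{poly}(n)$, which is nearly the largest that nonexpansiveness allows. The second line is extension complexity \cite{Yan,FMPTW,BFPS,KW,FP}. The closest result there is due to Kwan, Sauermann and Zhao \cite{KSZ}, who construct polytopes with $V$ vertices and linear extension complexity $V^{1-o(1)}$ in dimension $2^{O(\sqrt{\log V}\log\log V)}$. Their bound concerns exact linear descriptions. Ours allows approximation and nonlinear constraints, holds in polylogarithmic dimension, and applies to every large rectangle that covers many of a fixed set of typical entries.

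The paper is organized as follows. Section \ref{sec:lasso} proves the lower bound for safe regions. Section \ref{sec:ext} extends it to group Lasso and, conditionally, to arbitrary algorithms. Section \ref{sec:concl} concludes. The appendix verifies the KKT conditions of the construction.

\section{Lower Bounds for Lasso Screening via Safe Regions}\label{sec:lasso}

We define the model in Section \ref{sec:basics}. We then construct a dual path in Section \ref{sec:path} and a matrix in Section \ref{sec:matrix}, and combine them in Section \ref{sec:main}.

\subsection{Basics}\label{sec:basics}

We recall what we need from \cite{WWY}. Let $F=\{\theta:|\x_i^T\theta|\le1,\ i=1,\dots,p\}$ and $t=1/\lambda$. The dual optimal solution of (\ref{lasso}) is the projection $\theta(t)=P_F(t\y)$. Since projections are nonexpansive,
\begin{equation}\label{nonexp}
\|\theta(t)-\theta(t')\|_2\le|t-t'|\,\|\y\|_2 .
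\end{equation}
If a region $\Theta$ contains $\theta(t)$, then feature $i$ can be safely discarded at $\lambda=1/t$ whenever
\begin{equation}\tag{R}\label{rule}
\sup_{\theta\in\Theta}|\x_i^T\theta|<1 .
\end{equation}
Let $\lmax=\max_i|\x_i^T\y|$. Throughout, the grid is
\[
\lambda_j=(1-0.95j/K)\lmax,\qquad t_j=1/\lambda_j,\qquad j=0,\dots,K .
\]
For $j=1,\dots,K$, the sequential EDPP rule applies (\ref{rule}) to a ball that contains $\theta(t_j)$ and has diameter at most $(t_j-t_{j-1})\|\y\|_2$. We use no other property of this ball. Our problems will satisfy $1\le\lmax\le1+\delta$ with $\delta\le1/10$. In that case
\begin{equation}\label{grid}
1-\delta\le t_0\le1,\qquad 18\le t_K\le20,\qquad \frac1{2K}\le t_j-t_{j-1}\le\frac{380}K .
\end{equation}

\begin{definition}
A region $\Theta\subseteq\R^N$ has \emph{size} $s\ge1$ and \emph{width} $d$ if there are convex sets $C_1,\dots,C_s$, each in a space of dimension at most $d$, and an affine subspace $\mathcal L$ such that
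\[
\Theta=\{\theta:\ (\theta,\zeta_1,\dots,\zeta_s)\in\mathcal L\ \text{ for some }\zeta_1\in C_1,\dots,\zeta_s\in C_s\}.
\]
\end{definition}

The sets $C_i$ are arbitrary, and linear equations and unconstrained auxiliary variables are free. A half-space has size $1$. A ball or an ellipsoid has size $N$ and width $3$, because the unit ball is described by $r_0=0$, $r_i\ge(r_{i-1}^2+\theta_i^2)^{1/2}$, $r_N=1$. Sizes add under intersection. Hence width $3$ covers the regions of \cite{EVR,WWY,XWR,DP,LZWY,FGS,TEDH}, and also those defined by linear, second-order, power or exponential cone programs.

\begin{definition}
A \emph{screening scheme} is a list of triples $(\Theta_l,G_l,B_l)$. The region $\Theta_l$ has size $s_l$ and contains $\theta(t_j)$ for all $j\in G_l\subseteq\{1,\dots,K\}$. Every feature in $B_l$ passes (\ref{rule}) on $\Theta_l$. The \emph{total size}, the \emph{work} and the \emph{average rejection ratio} of the scheme are
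\[
S=\sum_ls_l,\qquad W=\sum_ls_l\,(|G_l|+|B_l|),\qquad \frac{|\bigcup_lG_l\times B_l|}{Kp}.
\]
\end{definition}

The regions may depend on $\mathbf X$, $\y$ and all the exact solutions, and there is no charge for finding them. A region is charged once for each feature it discards and once for each grid point it claims to cover. Without the second charge, each feature could be given its own slab $|\x_i^T\theta|\le1-\gamma$, whose safety is the very question being asked. EDPP has $S=KN$ and $W\le KN(p+1)$. Our rejection ratio divides by $p$, while that of \cite{WWY} divides by the number of inactive features. The two agree up to a factor $1+o(1)$ on our problems.

A small region gives a short decomposition of the matrix of slacks. The following is a variant of the factorization theorems of \cite{Yan,GPT}.

\begin{lemma}\label{lem:factor}
Let $\Theta$ have size $s$ and width $d$. Let $\theta_a\in\Theta$ for $a\in A$, and let $\x_b$ pass (\ref{rule}) on $\Theta$ for $b\in B$. Then the matrix $(1-\x_b^T\theta_a)_{a,b}$ is a sum of $s$ entrywise nonnegative matrices of rank at most $d+1$.
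\end{lemma}
\begin{proof}
Let $C=\R^N\times C_1\times\dots\times C_s$ and $Q=\mathcal L\cap C$. Replacing each $C_i$ by the projection of $Q$ onto the $i$th block does not change $Q$. Linear maps commute with relative interiors \cite[Theorem 6.6]{Roc}, so $\mathcal L$ now meets the relative interior of $C$. Under this condition, every linear functional that is bounded above on $Q$ splits as $\ell'+\ell$ with $\sup_Q(\ell'+\ell)=\sup_{\mathcal L}\ell'+\sup_C\ell$ \cite[Corollary 16.4.1]{Roc}.

Apply this to $\x_b^T\theta$. Both suprema are finite, so $\ell'$ is constant on $\mathcal L$ and $\ell=\sum_i\ell_{b,i}(\zeta_i)$. If $(\theta_a,\zeta_{a,1},\dots,\zeta_{a,s})\in Q$, then
\[
1-\x_b^T\theta_a=\Big(1-\sup_{\Theta}\x_b^T\theta\Big)+\sum_{i=1}^s\Big(\sup_{C_i}\ell_{b,i}-\ell_{b,i}(\zeta_{a,i})\Big).
\]
Absorb the first bracket into the term $i=1$. The $i$th term is then nonnegative, and for each $b$ it is an affine function of $\zeta_{a,i}$. Its rank is therefore at most $d+1$.
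\end{proof}

The lower bound is derived in three steps.
\begin{enumerate}
\item[\bf Step 1.] We build a dual path on which the slack of an added feature equals a prescribed polynomial on the cube $\{0,1\}^n$.
\item[\bf Step 2.] We find a matrix of quadratic polynomials whose large submatrices have no short decomposition.
\item[\bf Step 3.] We use these polynomials as features and apply Lemma \ref{lem:factor}.
\end{enumerate}

\subsection{A Dual Path That Enumerates a Cube}\label{sec:path}

A \emph{term} is a product of literals $\xi_j$ or $1-\xi_j$ on distinct variables. The empty product is allowed. Fix terms $T_1,\dots,T_m$ in $n$ variables, with $m\geq1$, and fix $\delta\in(0,1/10]$ with $2^n\ge1/\delta$. Let
\begin{equation}\label{scales}
w=\delta2^{-n},\qquad \sigma=\frac{\delta}{20mn},\qquad \rho=\frac{\sigma^2w}2 .
\end{equation}

\paragraph{The Circuit.} For a \emph{clock} value $U\in[1,20]$, let $u_0=(2U-21)/19\in[-1,1]$. Define the \emph{gates}
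\begin{align*}
u_j&=\max\{u_{j-1}-2^{-j},\,-u_{j-1}-2^{-j}\},&&j=1,\dots,n-1,\\
f_j^{\pm}&=\max\{0,\,w\mp u_{j-1}\},&&j=1,\dots,n,\\
g_l&=\max\Big\{0,\,2w-\sum_{\xi_j\text{ in }T_l}f_j^+-\sum_{1-\xi_j\text{ in }T_l}f_j^-\Big\},&&l=1,\dots,m.
\end{align*}
The first line is repeated folding, as in \cite{BN}. Each gate is the maximum of two affine \emph{pieces}. Let $\z(U)\in\R^{m+3n-1}$ list the values of the gates.

By induction, $|u_j|\le2^{-j}$. For $j\ge1$, the zeros of $u_j$ as a function of $u_0$ are the odd multiples of $2^{-j}$, and $|u_j|$ is the distance from $u_0$ to the nearest of them. Thus the zeros of $u_0,\dots,u_{n-1}$ are distinct and cut $[-1,1]$ into $2^n$ \emph{cells} of equal length. The signs of $u_0,\dots,u_{n-1}$ are constant inside a cell. They also determine the cell, because $u_{j-1}=\pm(u_j+2^{-j})$.

Let $\xi_j(U)$ be $(u_{j-1}+w)/(2w)$ clipped to $[0,1]$. It is fractional only within distance $w$ of a zero of $u_{j-1}$. Hence $\xi(U)$ always lies on an edge of the cube. On the middle $1-\delta$ fraction of a cell it equals a vertex, and each vertex belongs to exactly one cell. Since $\min\{f_j^+,2w\}=2w(1-\xi_j)$ and $\min\{f_j^-,2w\}=2w\xi_j$, and at most one coordinate is fractional, we have
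\begin{equation}\label{gates}
g_l=2w\,T_l(\xi(U)).
\end{equation}

\paragraph{The Base Problem.} Now treat the gates as free variables $\z$. Replace each defining equation by the two inequalities ``piece minus gate $\le0$'', and add $1-U\le0$ and $U-20\le0$. Write these inequalities as
\[
\phi_e(U,\z)=\phi_e^0+\phi_e^1U+\mathbf h_e^T\z\le0,\qquad\text{where }|\phi_e^0|\le20,\quad|\phi_e^1|\le1,\quad\|\mathbf h_e\|_\infty\le1 .
\]
Give the gates the costs
\[
c(u_j)=7m(n-j)2^{-j},\qquad c(f_j^\pm)=2m2^{-n},\qquad c(g_l)=0 .
\]
The cost vector $\cc$ satisfies $\|\cc\|_1\le9mn$. The \emph{base problem} has $N=m+3n+2$ samples and $2N-2$ features. The features are the unit vectors $\e_1,\e_2$ and the vectors $\x_e$, where
\[
\x_e=\big(1+\sigma^2\phi_e^0,\ 0,\ \sigma\phi_e^1,\ \mathbf h_e\big),\qquad
\y=\Big(1,\ \frac1{1+\delta},\ \sigma,\ -\sigma^2\cc\Big).
\]
We have $\|\y\|_2\le3/2$. Since $\e_1^T\y=1$ and $|\x_e^T\y-1|\le30mn\sigma^2\le\delta$, we also have $1\le\lmax\le1+\delta$. The costs push every gate down onto its larger piece, so the projection evaluates the circuit. The next lemma, proved in Appendix A, makes this precise.

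\begin{lemma}\label{lem:kkt}
For $t\in[1+\delta,20]$, the dual optimal solution of the base problem is
\[
\theta(t)=\big(1,\ 1,\ \sigma U(t),\ \sigma^2\z(U(t))\big),
\]
where $U(t)\in[1,20]$ is $(1+\delta)$-Lipschitz and $|U(t)-t|\le\delta$.
\end{lemma}

For a polynomial $P=\alpha_0+\sum_l\alpha_lT_l$ with $\sum_{l\ge0}|\alpha_l|\le1$, define the \emph{probe}
\[
\x_P=(1-\rho\alpha_0)\,\e_2-\frac14\sum_{l=1}^m\alpha_l\,\e(g_l),
\]
where $\e(g_l)$ is the unit vector of the coordinate of $g_l$. Then $\|\x_P\|_2\le1.1$ and $|\x_P^T\y|<1$. In particular, adding probes as features does not change $\lmax$.

\begin{theorem}\label{thm:path}
For the base problem, there are disjoint intervals $J_a\subseteq[1+\delta,20]$, called \emph{windows} and indexed by some of the vertices $a\in\{0,1\}^n$, with the following properties.
\begin{enumerate}
\item[(i)] Each window has length between $15\cdot2^{-n}$ and $19\cdot2^{-n}$. The windows cover $[1-\delta,20]$ except for a set of length at most $80\delta$. Every vertex whose first two bits are $0$ has a window, and that window lies in $[5,11]$.
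\item[(ii)] For every probe and every $t\in J_a$, we have $\x_P^T\theta(t)=1-\rho P(a)$.
\item[(iii)] If $P\ge\eta>0$ on $\{0,1\}^n$, then $|\x_P^T\theta(t)|\le1-\rho\eta$ for all $t\in(0,20]$.
\end{enumerate}
\end{theorem}
\begin{proof}
In terms of $U$, each cell has length $19\cdot2^{-n}$. Consider a cell contained in $[1+2\delta,20-\delta]$, with vertex $a$. By Lemma \ref{lem:kkt}, $U(1+\delta)\le1+2\delta$ and $U(20)\ge20-\delta$. So $U(t)$ equals the midpoint of the cell at some time $\tau_a$. Let $J_a$ be the open interval centered at $\tau_a$ of length $19\cdot2^{-n}(1-\delta)/(1+\delta)$. By the Lipschitz bound, $J_a\subseteq[1+\delta,20]$ and $\xi(U(t))=a$ on $J_a$.

At most $3\delta2^n/19+2$ cells are left out. Hence the windows have total length at least
\[
19(1-2\delta)(1-3\delta/19-2^{1-n})\ge19-79\delta .
\]
The cells whose first two bits are $0$ fill the range $U\in[5.75,10.5]$. This proves (i).

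By Lemma \ref{lem:kkt} and (\ref{gates}), we have $\x_P^T\theta(t)=1-\rho P(\xi(U(t)))$ on $[1+\delta,20]$. This gives (ii). It also gives (iii) on this range, because $P$ is multilinear, $|P|\le1$ on the cube, and $\xi(U(t))$ lies on an edge.

Finally, let $t<1+\delta$. The second coordinate is constrained only by $\e_2$, so it equals $t/(1+\delta)$. Applying (\ref{nonexp}) to the other coordinates gives
\[
\x_P^T\theta(t)-\x_P^T\theta(1+\delta)\le(1+\delta-t)\Big(-\frac{1-\rho}{1+\delta}+\frac38\Big)\le0 .
\]
Moreover, $\x_P^T\theta(t)\ge-\|\theta(t)\|_2/4\ge-t\|\y\|_2/4>-1/2$. This completes the proof of (iii).
\end{proof}

\begin{corollary}\label{cor:edpp}
{\bf EDPP discards the probes}: Add to the base problem any set of probes with $P\ge\eta>0$ on $\{0,1\}^n$. Then $\theta(t)$ is unchanged for $t\le20$. If $K\ge700/(\rho\eta)$, then EDPP discards every probe at every grid point.
\end{corollary}
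\begin{proof}
By Theorem \ref{thm:path}(iii), the base solution remains feasible, and hence optimal. By (\ref{grid}), the $j$th ball has diameter at most $570/K$. On this ball, $|\x_P^T\theta|\le1-\rho\eta+1.1\cdot570/K<1$.
\end{proof}

\subsection{A Slack Matrix Without Short Decompositions}\label{sec:matrix}

Our matrix is a randomly sampled, lopsided \cite{Pat} form of the unique disjointness matrix of \cite{FMPTW,BFPS}. As in \cite{Raz,BFPS}, we show that a large rectangle cannot avoid the small entries. To obtain a nearly optimal exponent, we use a branching argument modeled on the proof of the sunflower lemma \cite{ER}.

Fix $C\ge1$ and let $\Lambda$ be a sufficiently large integer. Let $2\le k\le\Lambda$, $q^k\le2^\Lambda$ and $p'\le2^{C\Lambda}$. Put
\[
\pi=\Lambda^{-2},\qquad \eta_0=\pi/20,\qquad L=\Lambda^4,\qquad D=\Lambda^{6k}.
\]
For each $b\in[p']$ and $i\in[k]$, we choose a set $S_{b,i}\subseteq[q]$. For $a\in[q]^k$ and $I\subseteq[k]$, define
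\[
\nu_I(a,b)=|\{i\in I:a_i\in S_{b,i}\}|,\qquad\nu=\nu_{[k]},\qquad M(a,b)=(\nu(a,b)-1)^2+\eta_0 .
\]
Note that $\eta_0\le M\le k^2$. Let $n_0(A,B)$ and $n_1(A,B)$ count the pairs in $A\times B$ with $\nu=0$ and $\nu=1$, respectively.

We call tuples \emph{$I$-disjoint} if any two of them differ in every coordinate of $I$. We call $a$ \emph{$(I,B)$-poor} if fewer than $|B|/2$ elements $b\in B$ have $\nu_I(a,b)=0$, or fewer than $\pi|B|/2$ have $\nu_I(a,b)=1$.

\begin{lemma}\label{lem:random}
The sets $S_{b,i}$ can be chosen so that:
\begin{enumerate}
\item[(i)] at most a $2/\Lambda$ fraction of all pairs $(a,b)$ have $\nu(a,b)\ne0$;
\item[(ii)] whenever $I\ne\emptyset$ and $|B|\ge L$, every $I$-disjoint family of $(I,B)$-poor tuples has fewer than $2L$ members.
\end{enumerate}
\end{lemma}
\begin{proof}
Put each element of $[q]$ into each $S_{b,i}$ independently with probability $\pi$. Since $k\pi\le1/\Lambda$, Markov's inequality gives (i) with probability at least $1/2$.

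Fix $I\neq\emptyset$, a set of $L$ indices $b$, and $L$ tuples that are $I$-disjoint. The $L^2$ values $\nu_I(a,b)$ are independent. Each is $0$ with probability at least $0.9$, and $1$ with probability at least $0.9\pi$. By the Chernoff bound, the probability of having fewer than $L^2/2$ zeros or fewer than $\pi L^2/2$ ones is at most $2\exp(-\pi L^2/12)=2\exp(-\Lambda^6/12)$. There are at most $2^k(p'q^k)^L=\exp(O(\Lambda^5))$ choices. So with probability $1-o(1)$, no choice has either deficit.

If (ii) failed, then $L$ of the tuples would be poor for the same reason. Averaging over the $L$-element subsets of $B$ would produce a choice with a deficit.
\end{proof}

Fix such sets from now on. Call a nonempty rectangle \emph{balanced} if at least half of its pairs have $\nu=0$ and at least a $\pi/2$ fraction have $\nu=1$.

\begin{lemma}\label{lem:split}
Every rectangle $A\times B$ contains at most $D$ balanced rectangles $A_h\times B_h$, with the $A_h$ pairwise disjoint, that cover all but $D|B|+L|A|$ of its pairs with $\nu=0$. In particular,
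\begin{equation}\label{corrupt}
n_0(A,B)\le\frac2\pi\,n_1(A,B)+D|B|+L|A| .
\end{equation}
\end{lemma}
\begin{proof}
We recurse on triples $(I,A',B')$, starting from $([k],A,B)$. We maintain that the tuples in $A'$ agree outside $I$ and that $\nu=\nu_I$ on $A'\times B'$.

If $I=\emptyset$, then $|A'|\le1$, and we stop with at most $|B|$ pairs uncovered. If $|B'|<L$, we stop with at most $L|A'|$ pairs uncovered.

Otherwise, let $A''$ consist of the tuples in $A'$ that are not $(I,B')$-poor. If $A''\ne\emptyset$, we output $A''\times B'$, which is balanced. Next, take a maximal $I$-disjoint family of poor tuples. It has fewer than $2L$ members, and every poor tuple agrees with one of them in some coordinate of $I$. So the poor tuples of $A'$ can be partitioned into at most $2kL$ classes, in each of which some coordinate $i\in I$ takes a fixed value $v$. For each class we recurse on
\[
\big(I\setminus\{i\},\ \text{the class},\ \{b\in B':v\notin S_{b,i}\}\big).
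\]
Shrinking $B'$ in this way removes only pairs with $\nu\ge1$.

The depth is at most $k$, so there are at most $2(2kL)^k\le D$ calls. The sets $A'$ at which we stop are pairwise disjoint, and so are the sets $A''$ that we output. This proves the first claim. Inequality (\ref{corrupt}) follows because a balanced rectangle has at most $2/\pi$ times as many pairs as it has pairs with $\nu=1$.
\end{proof}

\begin{theorem}\label{thm:matrix}
Suppose that the restriction of $M$ to $A\times B$ is a sum of $s\geq1$ entrywise nonnegative matrices of rank at most $d+1$. Then
\[
n_0(A,B)\le5s\Lambda^{5d+7}D^2\,(|A|+|B|).
\]
\end{theorem}
\begin{proof}
We first bound the number of pairs $R=|A'||B'|$ in a balanced rectangle $A'\times B'\subseteq A\times B$. Let $\omega=\eta_0/k^2$.

Let $H$ be one of the summands, restricted to $A'\times B'$, and let $r(a)$ be the sum of its row $a$. Go through the nonzero rows in order of decreasing $r(a)$. If $H(a,\cdot)/r(a)$ is within $\ell_1$ distance $\omega$ of the normalized row of an earlier \emph{leader} $a'$, assign $a$ to $a'$. Otherwise, make $a$ a leader and assign it to itself. The normalized leaders are $\omega$-separated unit vectors in a normed space of dimension at most $d+1$. By comparing volumes, their number is at most
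\[
E=(3/\omega)^{d+1}\le\Lambda^{5d+5}.
\]
Replace each row $a$ by $\frac{r(a)}{r(a')}H(a',\cdot)$, where $a'$ is its leader. This changes the row by at most $\omega r(a)$ in $\ell_1$ norm.

Doing this for all summands gives a matrix $\widetilde M$ on $A'\times B'$ with
\[
\sum_{a,b}|M-\widetilde M|\le\omega k^2R=\eta_0R .
\]
Moreover, $\widetilde M$ is a sum of at most $sE$ products $\varphi(a)\psi(b)$ with $0\le\varphi\le1$ and $0\le\psi\le k^2$. Apply (\ref{corrupt}) to the rectangle $\{\varphi>v\}\times\{\psi>v'\}$, integrate over $(v,v')\in[0,1]\times[0,k^2]$, and sum over the products. We obtain
\[
\sum_{\nu=0}\widetilde M\le\frac2\pi\sum_{\nu=1}\widetilde M+sEk^2(D|B'|+L|A'|).
\]
Since $M\ge1$ where $\nu=0$ and the rectangle is balanced, the left side is at least $R/2-\eta_0R$. Since $M=\eta_0$ where $\nu=1$, the first term on the right is at most $4\eta_0R/\pi=R/5$. Hence
\[
R\le4sEk^2(D|B'|+L|A'|).
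\]
Summing over the rectangles of Lemma \ref{lem:split} gives
\[
n_0(A,B)\le D|B|+L|A|+4sEk^2(D^2|B|+L|A|).
\]
The claim follows from $k\le\Lambda$ and $L\le D$.
\end{proof}

\subsection{The Lower Bound for Safe Regions}\label{sec:main}

We now combine the two constructions. The result says that, apart from a small set of exceptional pairs, a region of small size serves either few grid points or few features.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1]$ and $C\ge1$. Let $K$ be sufficiently large, let $K^{1/C}\le p\le K^C$, and put $\Lambda=\lceil\log_2K\rceil$. There are a Lasso problem with $p$ features and $N\le\Lambda^{O(1/\varepsilon)}$ samples, and a set $\mathcal T$ of $(1-O(1/\Lambda))Kp$ pairs (grid point, feature), such that the following hold.
\begin{enumerate}
\item[(a)] At every grid point, EDPP discards all features outside a fixed set of $2N-2$.
\item[(b)] Let a region of size $s$ and width $d$ contain $\theta(t_j)$ for all $j\in G$, and let all features in $B$ pass (\ref{rule}) on it. Then
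\[
|\mathcal T\cap(G\times B)|\le\Lambda^{5d}K^{\varepsilon}\,s\,(|G|+|B|).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q$ be the least power of $2$ with $q\ge\Lambda^{24/\varepsilon}$. Put $k=\lfloor\log_qK\rfloor-7$, $n=k\log_2q$ and $\delta=1/\Lambda$. Then
\[
q^7\le K/2^n<q^8,\qquad D^2=\Lambda^{12k}\le K^{\varepsilon/2}.
\]
Identify $[q]^k$ with $\{0,1\}^n$ by binary expansion. As terms, take the indicators $[a_i=v]$ and their products $[a_i=v][a_{i'}=v']$ for $i<i'$. There are $m\le k^2q^2$ of them, so $N\le\Lambda^{O(1/\varepsilon)}$.

Take the sets of Lemma \ref{lem:random} with $p'=p-(2N-2)$. We have
\[
M(a,b)=1+\eta_0-\sum_i[a_i\in S_{b,i}]+2\sum_{i<i'}[a_i\in S_{b,i}][a_{i'}\in S_{b,i'}].
\]
Thus $P_b=M(\cdot,b)/(4m)$ is a combination of $1$ and the terms, and the absolute values of its coefficients sum to at most $1$. Our Lasso problem is the base problem together with the $p'$ probes $\x_{P_b}$.

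Each $P_b$ is at least $\eta=\eta_0/(4m)$ on the cube. By (\ref{scales}),
\[
\frac{700}{\rho\eta}=O(2^nm^3n^2\Lambda^5)=O(2^nq^6\Lambda^{13}),
\]
which is at most $2^nq^7\le K$ for large $K$. So Corollary \ref{cor:edpp} gives (a).

Let $\mathcal T$ consist of the pairs $(j,b)$ such that $b$ is a probe, $t_j$ lies in a window $J_a$, and $\nu(a,b)=0$. By (\ref{grid}), an interval of length $\ell$ contains at most $2K\ell+1$ grid points. In particular, a window contains at most $40K/2^n$ of them. There are three kinds of pairs outside $\mathcal T$.
\begin{itemize}
\item The base features account for at most $2NK$ pairs.
\item By Theorem \ref{thm:path}(i), at most $160\delta K+2^n+1$ grid points lie outside the windows.
\item By Lemma \ref{lem:random}(i), at most $80Kp/\Lambda$ of the remaining pairs have $\nu\ne0$.
\end{itemize}
Altogether these are $O(Kp/\Lambda)$ pairs.

To prove (b), we may assume that $B$ consists of probes. Let $A$ be the set of vertices $a$ whose window contains some $t_j$ with $j\in G$, and let $\theta_a=\theta(t_j)$ for one such $j$. Then $|A|\le|G|$. By Theorem \ref{thm:path}(ii),
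\[
1-\x_{P_b}^T\theta_a=\frac{\rho}{4m}M(a,b).
\]
Lemma \ref{lem:factor} shows that Theorem \ref{thm:matrix} applies to $A\times B$. Therefore
\[
|\mathcal T\cap(G\times B)|\le40q^8\,n_0(A,B)\le200q^8\Lambda^7K^{\varepsilon/2}\cdot\Lambda^{5d}s\,(|G|+|B|).
\]
Since $q$ is polylogarithmic in $K$, we have $200q^8\Lambda^7\le K^{\varepsilon/2}$ for large $K$.
\end{proof}

Summing (b) over the regions of a scheme gives the following result. For the second bound, note that $|G_l|+|B_l|\le2p$ when $p\ge K$.

\begin{corollary}\label{cor:main}
{\bf Near-optimality of EDPP}: On the problem of Theorem \ref{thm:main}, EDPP has $S=KN$, $W\le KN(p+1)$, and average rejection ratio at least $1-2N/p$. Every screening scheme of width $d$ has average rejection ratio at most
\[
O\Big(\frac1\Lambda\Big)+\frac{\Lambda^{5d}\,W}{pK^{1-\varepsilon}} .
\]
If $p\ge K$, its average rejection ratio is also at most $O(1/\Lambda)+2\Lambda^{5d}S/K^{1-\varepsilon}$.
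\end{corollary}

\begin{remark}
The factor $\Lambda^{5d}$ is $K^{o(1)}$ whenever $d=o(\log K/\log\log K)$. The condition $p\ge K$ in the bound on $S$ is essentially necessary, since the slabs of the probes form a region of size at most $p$ that discards all of them.
\end{remark}

\begin{remark}
The bound can be stated without probes. Take $p=K$, and let $\Gamma$ be the convex hull of $\theta(t_1),\dots,\theta(t_K)$. These points are dual solutions of the base problem, which has polylogarithmically many samples and features. Every EDPP ball lies within distance $570/K$ of $\Gamma$. On the other hand, any region that contains $\Gamma$ and lies within distance $600/K$ of it discards all the probes. By Theorem \ref{thm:main}(b), its size is at least $K^{1-\varepsilon}/(4\Lambda^{5d})$. In particular, $\Gamma$ is a polytope in dimension $(\log K)^{O(1/\varepsilon)}$ with at most $K$ vertices and extension complexity at least $K^{1-\varepsilon-o(1)}$. This may be compared with the superpolylogarithmic dimension in \cite{KSZ}.
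\end{remark}

\section{Extensions to Group Lasso and to Arbitrary Algorithms}\label{sec:ext}

\subsection{Group Lasso}

For group Lasso \cite{YL} with groups $\mathbf X_i$ of size $g$, the dual solution is the projection of $t\y$ onto the set where $\|\mathbf X_i^T\theta\|_2\le\sqrt g$ for all $i$. A region $\Theta$ discards group $i$ if $\sup_{\theta\in\Theta}\|\mathbf X_i^T\theta\|_2<\sqrt g$. The group EDPP rule of \cite{WWY} uses a ball that satisfies the same diameter bound as before. If this ball has center $\mathbf o$ and radius $r$, the rule discards group $i$ when $\|\mathbf X_i^T\mathbf o\|_2+r\|\mathbf X_i\|_2<\sqrt g$.

\begin{corollary}
For every group size $g$, Theorem \ref{thm:main} and the lower bounds of Corollary \ref{cor:main} hold for group Lasso, with $p$ groups and $gN$ samples.
\end{corollary}
\begin{proof}
Start from the Lasso problem of Theorem \ref{thm:main}. View $\R^{gN}$ as the space of $N\times g$ matrices $Z$. Define $\mathbf X_i$ by $\mathbf X_i^TZ=\sqrt g\,Z^T\x_i$, and take the response $[\y,0,\dots,0]$. The dual constraints become $\|Z^T\x_i\|_2\le1$, and $\lmax$ is unchanged.

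Setting the last $g-1$ columns of $Z$ to zero preserves feasibility and does not increase the distance to $[t\y,0,\dots,0]$. So the dual solution is $[\theta(t),0,\dots,0]$. Since $\|\mathbf X_i\|_2=\sqrt g\|\x_i\|_2$, the proof of Corollary \ref{cor:edpp} gives (a).

For (b), intersect the given region with the subspace on which the last $g-1$ columns vanish. The result is a region for the Lasso problem with the same size and width. If group $i$ was discarded, then $\x_i$ passes (\ref{rule}) on it.
\end{proof}

\subsection{Arbitrary Safe Algorithms}

A screening method need not use regions at all. For such methods, Theorem \ref{thm:path} gives a conditional lower bound. The Strong Exponential Time Hypothesis (SETH) \cite{IP} states that for every $\varepsilon>0$ there is a $\kappa$ such that $\kappa$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\varepsilon)v})$.

Consider algorithms that read $K$ and rational data $\mathbf X,\y$ with entries of at most $\ell$ bits, and that output one set of features. Such an algorithm is \emph{safe} if deleting its output never changes any of $\theta(t_1),\dots,\theta(t_K)$. An input is \emph{sparse} if EDPP discards all features outside a fixed set of at most $2N$ at every grid point. On a sparse input, EDPP performs $O(KNp)$ arithmetic operations for its tests and solves $K$ Lasso problems with at most $2N$ features each.

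\begin{theorem}\label{thm:seth}
Assume SETH, and fix $\alpha,\varepsilon,C>0$. There is no safe algorithm that, on every sparse input, runs in time
\[
O\Big(\big(p+(pK)^{1-\varepsilon}\big)(N\ell)^C\Big)
\]
and outputs all the features that EDPP discards at every grid point. This remains true for inputs with $K=p^{\alpha+o(1)}$.
\end{theorem}
\begin{proof}
We use the split-and-list method of Williams \cite{Wil}. Take a $\kappa$-CNF formula with $v$ variables and $m\le(2v+1)^\kappa$ clauses, none of which contains a variable twice. Split the variables into a first part of size $v_1=\lceil\alpha v/(1+\alpha)\rceil$ and a second part of size $v_2=v-v_1$. Let $n=v_1+2$ and $\delta=1/10$, and identify the first part with the last $v_1$ bits of the cube.

Let the term $T_l$ indicate that no literal from the first part satisfies clause $l$. For each assignment $b$ of the second part, add to the base problem the probe of
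\[
P_b=\frac1{m+1}\Big(-\frac12+\sum_{l:\ b\text{ does not satisfy clause }l}T_l\Big).
\]
Put $\eta=1/(2m+2)$ and $K=\lceil700/(\rho\eta)\rceil$. Then $K=2^{v_1}\mathrm{poly}(v)$ and $p=2^{v_2}+\mathrm{poly}(v)$, while $N,\ell\le\mathrm{poly}(v)$. The instance can be built in time $2^{v_2}\mathrm{poly}(v)$.

If the formula is unsatisfiable, then every $P_b$ is at least $\eta$ on the cube. By Corollary \ref{cor:edpp}, the input is sparse, and the algorithm must output all the probes within its time bound.

If the formula is satisfiable, then $P_b(a)=-\eta$ for some $b$ and some vertex $a$ whose first two bits are $0$. By Theorem \ref{thm:path}(i) and (\ref{grid}), the window $J_a$ contains a grid point, since $380/K<15\cdot2^{-n}$. At this point, the dual solution of the base problem violates the constraint of $\x_{P_b}$, by Theorem \ref{thm:path}(ii). Hence deleting the probes strictly decreases the distance from $t\y$ to the feasible set, and so does deleting any larger set of features. A safe algorithm therefore cannot output all the probes.

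Running the algorithm up to its time bound thus decides the formula in time $(2^{v/(1+\alpha)}+2^{(1-\varepsilon)v})\mathrm{poly}(v)$. The saving in the exponent does not depend on $\kappa$, which contradicts SETH.
\end{proof}

\section{Conclusion}\label{sec:concl}

In this paper, we have shown that the simplest way to screen a Lasso path, with one ball per grid point and one test per ball and feature, is optimal in the worst case up to a factor $K^{\varepsilon}$. The bound is unconditional for regions of small width, and it carries over to group Lasso. Under SETH, the exponent in $pK$ cannot be lowered by any safe algorithm. These are asymptotic statements about constructed problems, and they leave room for large gains on real data. Two questions remain open. One is whether the unconditional bound extends to regions defined by linear matrix inequalities of large order, which would require a slack matrix that is not a square plus a constant. The other is the optimal exponent of $K$ when the number of samples is fixed.

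\appendix
\section*{Appendix A.}
This appendix proves Lemma \ref{lem:kkt}. Throughout, $t\in[1+\delta,20]$.

\subsection*{A1. The Multipliers}

Let the gates take their values $\z(U)$ for some $U\in[1,20]$. Suppose that numbers $\mu(z)$, one for each gate $z$, satisfy
\begin{equation}\label{rec}
\mu(z)=z+t\,c(z)+\sum_{z'}\kappa_{z'z}\,\mu(z').
\end{equation}
Here, for each gate $z'$, the vector $(\kappa_{z'z})_z$ is a convex combination of the coefficient vectors of the two pieces of $z'$. We bound the numbers $\mu(z)$ from the last gate to the first.

The gates $g_l$ feed no other gate, so $\mu(g_l)=g_l\in[0,2w]$.

The gate $f_j^\pm$ feeds only gates $g_l$, with coefficients in $[-1,0]$. Since $t\,c(f_j^\pm)\ge2mw$ and $0\le f_j^\pm\le w+2^{1-j}$, we get
\[
0\le\mu(f_j^\pm)\le f_j^\pm+2tm2^{-n}\le3tm2^{1-j}.
\]

The gate $u_j$ feeds only $f_{j+1}^\pm$ and $u_{j+1}$, with coefficients in $[-1,1]$. We claim that $0\le\mu(u_j)\le14tm(n-j)2^{-j}$. Set $\mu(u_n)=0$ and use downward induction on $j$. Then
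\[
|\mu(u_j)-t\,c(u_j)|\le2^{-j}+6tm2^{-j}+7tm(n-j-1)2^{-j}\le7tm(n-j)2^{-j}=t\,c(u_j),
\]
which proves the claim. Consequently, all the numbers $\mu(z)$ are nonnegative, and
\begin{equation}\label{sums}
\sum_z\mu(z)\le27tmn,\qquad\frac2{19}\big(\mu(u_1)+\mu(f_1^+)+\mu(f_1^-)\big)\le tmn .
\end{equation}

\subsection*{A2. The KKT Conditions}

Let $(U(t),\z)$ be the solution of
\begin{equation}\label{qp}
\min\ \frac{(U-t)^2}{2\sigma^2}+\frac12\|\z+t\cc\|_2^2\quad\text{subject to}\quad\phi_e(U,\z)\le0\ \text{ for all }e .
\end{equation}
Equivalently, $(\sigma U(t),\sigma^2\z)$ is the projection of $t(\sigma,-\sigma^2\cc)$ onto a fixed polyhedron. By nonexpansiveness, $U(t)$ is Lipschitz with constant $(1+\sigma^2\|\cc\|_2^2)^{1/2}\le1+\delta$.

We first identify $\z$. Fix $U\in[1,20]$, and for each gate choose a piece that attains the maximum at $\z(U)$. With these pieces, (\ref{rec}) defines numbers $\mu(z)$, which are nonnegative by Section A1. Assign $\mu(z)$ to the chosen constraint of $z$ and $0$ to the other one. Then (\ref{rec}) is exactly the stationarity condition for minimizing (\ref{qp}) over $\z$ with $U$ fixed. Hence $\z(U)$ is the unique minimizer, and so $\z=\z(U(t))$.

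Now let $\mu_e\ge0$ be KKT multipliers of (\ref{qp}), so that
\begin{equation}\label{stat}
\sum_e\mu_e\mathbf h_e=-(\z+t\cc),\qquad\sum_e\mu_e\phi_e^1=\frac{t-U(t)}{\sigma^2}.
\end{equation}
For each gate, add the multipliers of its two constraints. By the first equation, these sums satisfy (\ref{rec}), so (\ref{sums}) applies to them. In particular, the gate constraints contribute at most $tmn$ in absolute value to the second equation.

The constraint $U\le20$ can be tight only if $t-U(t)\le0$, and the constraint $U\ge1$ only if $t-U(t)\ge0$. In every case, the second equation shows that the clock constraints have total multiplier at most $tmn$, and that
\[
|t-U(t)|\le\sigma^2tmn\le\delta .
\]
Thus $\sum_e\mu_e\le28tmn\le560mn$.

Finally, let $\theta=(1,1,\sigma U(t),\sigma^2\z)$. Then $\x_e^T\theta=1+\sigma^2\phi_e(U(t),\z)$. At the values of the circuit we have $-19\le\phi_e\le0$, so $\theta\in F$. By (\ref{stat}),
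\[
t\y-\theta=\sum_e\sigma^2\mu_e\x_e+\Big(t-1-\sigma^2\sum_e\mu_e(1+\sigma^2\phi_e^0)\Big)\e_1+\Big(\frac t{1+\delta}-1\Big)\e_2 .
\]
The coefficient of $\e_1$ is at least $\delta-1120mn\sigma^2\ge0$, and the coefficient of $\e_2$ is nonnegative. We have $\e_1^T\theta=\e_2^T\theta=1$, and $\x_e^T\theta=1$ whenever $\mu_e>0$. Hence $t\y-\theta$ lies in the normal cone of $F$ at $\theta$, which means that $\theta=P_F(t\y)$. \qed

\end{document}
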